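# Compact LP Relaxations for Allocation Problems on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restricted allocation when the machines form an acyclic network. A job $j$ of size $p_j$ starts on a machine from a set $\Gamma(j)$, follows a path to a sink, and loads every machine on the way. This is single-source unsplittable flow in an acyclic graph. For networks without arcs, Jansen and Rohwedder showed that compact LPs have integrality gap at most $4$ for maximizing the minimum load and at most $11/6$ for minimizing the maximum load.

Our main result is that the first guarantee holds in every acyclic network, with no dependence on its depth. An LP of size $O(n^3)$ has integrality gap at most $4$, and for every fixed $\epsilon>0$ there is a deterministic polynomial time $(4+\epsilon)$-approximation. The guarantee known before was additive in the largest job size. We also obtain an approximate Dilworth theorem: up to a factor of $53/15$, the optimum is determined by the worst antichain of machines.

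The second guarantee fails as soon as a job visits two machines. At this depth the configuration LP has integrality gap $2$, and every constant ratio below $2$ is NP-hard. Moreover, no polynomial size LP achieves such a ratio while approximating assignment costs within a constant.

**Keywords and phrases** Linear programming, Santa Claus, unsplittable flow, Dilworth's theorem, local search, makespan

## 1 Introduction

Let $G=(\mathcal M,E)$ be a directed acyclic graph whose vertices are machines, and let $\mathcal J$ be a set of jobs. Job $j$ has a size $p_j>0$ and a non-empty set $\Gamma(j)\subseteq\mathcal M$. A *routing* selects for each job $j$ a directed path from a machine in $\Gamma(j)$ to a sink of $G$. The path may consist of one machine. The load of a machine is the total size of the jobs whose paths contain it.

In Max-min we maximize the smallest load, and in Makespan we minimize the largest one. The *depth* of an instance is the largest number of machines on a directed path.

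Depth one gives the restricted Santa Claus problem and Restricted Assignment. Arbitrary depth gives single-source unsplittable flow in acyclic graphs: take the arcs as machines and trace every commodity backwards from its terminal. Makespan is then congestion under uniform capacities, and Max-min asks for an unsplittable flow that is large on every arc.

For Max-min, the difficulty comes from jobs that are much larger than the optimum. A fractional solution can share one such job among many machines, and a rounding error of one job then leaves no guarantee. In depth one this was overcome with the configuration LP [2, 4]. Jansen and Rohwedder [14] identified the part of this LP that is needed. Their relaxations enforce integrality only for big jobs, and they treat both objectives with one local search.

These relaxations consist of a polytope of fractional allocations and one convex constraint per machine. If the polytope is replaced by a flow polytope, they make sense in any network. We determine what becomes of the two guarantees.

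One might expect Max-min to become harder with every stage. Small jobs can be regrouped at each machine, and the decision for one job affects a whole path. We show that the factor $4$ nevertheless survives, and that regrouping is not needed to achieve it. It suffices to form bundles of jobs once and to pass each bundle along a chain of machines.

This restriction can lower the optimum. However, when our local search for such a solution fails, the obstruction lies on an antichain. There the network problem coincides with the classical one, so the factor $4$ is paid only once.

For Makespan, two stages already remove the advantage over the classical factor $2$. Thus the two objectives, which behave alike in depth one, differ in networks.

**Notation.** We let $n=|\mathcal J|+|\mathcal M|$ and $p(Y)=\sum_{j\in Y}p_j$. We write $u\prec i$ if $u\ne i$ and $G$ has a path from $u$ to $i$. An *antichain* is a non-empty set of pairwise incomparable machines. By $R(i)$ we denote the jobs $j$ for which $i$ is reachable from $\Gamma(j)$, and $R(A)=\bigcup_{i\in A}R(i)$.

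For an instance $I$ and an antichain $A$, let $I_A$ be the instance of depth one with machines $A$ and jobs $R(A)$, in which $j$ is allowed on $i$ if $j\in R(i)$. In expressions like $\le(\ge)$, the first relation belongs to Makespan and the second to Max-min.

### 1.1 Linear programming relaxations

Each relaxation is a feasibility problem with a target $T>0$. Its integrality gap is the supremum of $\mathrm{OPT}/T$ (Makespan) or $T/\mathrm{OPT}$ (Max-min) over all instances and feasible targets.

▶ **Definition 1** (Routing polytope). A vector $x\in[0,1]^{\mathcal M\times\mathcal J}$ is in the routing polytope if, for each job $j$, the vector $(x_{i,j})_{i\in\mathcal M}$ is a convex combination of incidence vectors of paths from $\Gamma(j)$ to a sink.

▶ **Definition 2** ($\mathrm{LP}_r$ and configuration LP). Following [14], $\mathrm{LP}_r$ asks for a point $x$ in the routing polytope such that for every machine $i$,
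$$(x_{i,j})_{j\in\mathcal J}\in\mathrm{conv}\{\chi\in[0,1]^{\mathcal J}: p^{\top}\chi\le(\ge)\,T,\ \chi_j\in\{0,1\}\text{ whenever }p_j>T/r\}.$$
The configuration LP requires $\chi_j\in\{0,1\}$ for all jobs.

### 1.2 Other related work

For Max-min in depth one, Asadpour, Feige, and Saberi [2] bounded the gap of the configuration LP by $4$, using Haxell's alternating trees [12]. Haxell and Szabó [13] lowered the bound to $53/15$, and a preprint of Boehmer and Huang [5] gives $3.4$. Annamalai, Kalaitzis, and Svensson [1] made the local search polynomial. The ratio $4+\epsilon$ is due to Cheng and Mao [6] and to Davies, Rothvoss, and Zhang [7]. We do not improve these constants in depth one. Bamas et al. [3] give reductions between the two objectives.

For unsplittable flows, Dinitz, Garg, and Goemans [8] round any fractional flow so that no load increases by more than $p_{\max}=\max_jp_j$. This is a $2$-approximation for Makespan. Hardness below $3/2$ is inherited from scheduling [17], and Erlebach and Hall [9] proved hardness below $2$ in the presence of a cost budget.

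The result closest to our main theorem is by Morell and Skutella [18]. They round any acyclic flow so that no load decreases by more than $p_{\max}$. This yields $\mathrm{OPT}-p_{\max}$ for Max-min, which can be zero or negative. We are not aware of an earlier constant factor guarantee for this problem.

### 1.3 Our contribution

▶ **Theorem 3.** *For Max-min on acyclic networks, there is an LP relaxation with $O(n^3)$ variables and constraints and integrality gap at most $4$. The same bound holds for $\mathrm{LP}_4$. For every fixed $\epsilon>0$, a $(4+\epsilon)$-approximate routing can be computed in deterministic polynomial time.*

▶ **Theorem 4.** *Every Max-min instance $I$ on an acyclic network satisfies*
$$\tfrac{15}{53}\min_A\mathrm{OPT}(I_A)\le\mathrm{OPT}(I)\le\min_A\mathrm{OPT}(I_A),$$
*where $A$ ranges over all antichains. The configuration LP has integrality gap at most $53/15$.*

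The proof of Theorem 3 is self-contained. Theorem 4 also uses the connectivity bound of [13] and is proved in Appendix C.

For Makespan, $\mathrm{LP}_2$ has gap at most $11/6$ in depth one [14]. In depth two we show the following.

▶ **Theorem 5.** *Fix an integer $q\ge2$ and consider Makespan in depth two with sizes in $\{1,1/q\}$. The configuration LP has integrality gap at least $2-1/q$. It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\ge2-1/q$.*

The last theorem needs no complexity assumption, but it only concerns LPs that also approximate costs. An *assignment cost* is a vector $c\ge0$ with $c_{i,j}=0$ for $i\notin\Gamma(j)$. We identify routings with their incidence vectors.

▶ **Theorem 6.** *For all integers $q\ge 2$ and $K\ge1$ there are $\gamma>0$ and arbitrarily large instances of depth two with sizes in $\{1,1/q\}$ that have the following property. Let $Q$ be a polytope containing all routings of makespan $1$. Suppose that for every assignment cost $c$, some routing of makespan less than $2-1/q$ costs at most $K\min_{x\in Q}c^{\top}x$. Then every extended formulation of $Q$ has at least $2^{n^\gamma}$ inequalities.*

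## 2 Compact linear program

This section concerns Max-min. Let $\mathcal J_B=\{j:p_j>T/4\}$ be the big jobs and $\mathcal J_S=\mathcal J\setminus\mathcal J_B$ the small ones. We describe the routing polytope by one unit flow per job, where $x_{i,j}$ is the flow of $j$ through $i$. This takes $O(n^3)$ variables and constraints.

The *compact LP* has additional variables $w_i,y_{i,j}\ge0$ and the constraints
$$w_i+\sum_{j\in\mathcal J_B}x_{i,j}\ge1\qquad\forall i\in\mathcal M,\tag{1}$$
$$y_{i,j}\le x_{i,j},\quad y_{i,j}\le w_i\qquad\forall i\in\mathcal M,\ j\in\mathcal J_S,\tag{2}$$
$$\sum_{j\in\mathcal J_S}p_jy_{i,j}\ge Tw_i\qquad\forall i\in\mathcal M.\tag{3}$$
Here $w_i$ is the extent to which $i$ relies on small jobs. In depth one this is essentially the LP of [7].

▶ **Lemma 7.** *If $\mathrm{LP}_4$ is feasible for $T$, then so is the compact LP. In particular, the compact LP is feasible for every $T\le\mathrm{OPT}$.*

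**Proof.** Write $(x_{i,j})_j=\sum_\chi\lambda_\chi\chi$ as in Definition 2. Set $w_i=\sum\lambda_\chi$ and $y_{i,j}=\sum\lambda_\chi\chi_j$, where both sums range over the vectors $\chi$ that vanish on $\mathcal J_B$. Then (2) and (3) hold. Every other vector $\chi$ equals $1$ on some big job, which gives (1). ◀

▶ **Lemma 8.** *If the compact LP of $I$ is feasible for $T$, then so is the compact LP of $I_A$ for every antichain $A$. The same is true for the configuration LP.*

**Proof.** A path meets $A$ at most once, so $\sum_{i\in A}x_{i,j}\le1$. Also, $x_{i,j}=0$ unless $j\in R(i)$. Restrict $x$ to $A$ and raise allowed entries until each job of $R(A)$ is fully assigned. Raising entries within $[0,1]$ preserves the machine constraints of both LPs. ◀

## 3 Lower bound (Makespan)

We simulate a long path in depth two by big jobs that displace each other. The displacement is the standard encoding of paths by bipartite matchings. Small jobs then impose constraints on the simulated path.

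Let $H$ be an acyclic multigraph with a source $s$, a sink $t$, and at least one $s$-$t$ path. Let $\mathcal F$ be a family of sets of $k$ arcs each, where $k\ge q$. An $s$-$t$ path is *good* if it has at most one arc of each $F\in\mathcal F$. It is *acceptable* if it contains no $F\in\mathcal F$ entirely.

We may assume that the sets are disjoint. Otherwise, subdivide each arc and give every set containing it its own piece.

The instance $I(H,\mathcal F)$ has the following machines.

- Every vertex $v\ne s$ has a *hub*.
- Every arc $(v,w)$ has a *lane* and $q$ private *outlets*. The lane has network arcs to these outlets and to the hub of $w$.

Hubs and outlets are sinks, so the depth is two. The jobs are as follows.

- Every vertex $v\ne t$ has a job of size $1$. It may start on the lane of any arc leaving $v$ and, if $v\ne s$, on the hub of $v$.
- Every outlet has $q-1$ jobs of size $1/q$ that must start there.
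- Every $F\in\mathcal F$ has $(k-1)q$ jobs of size $1/q$ that may start on any lane of $F$.

▶ **Lemma 9.** *For every good path $P$ there is a routing of makespan $1$ in which exactly the lanes of $P$ carry jobs of size $1$. In every routing of makespan less than $2-1/q$, the lanes carrying jobs of size $1$ include those of an acceptable path.*

**Proof.** Let $P$ be good. For each arc $(v,w)$ of $P$, send the job of $v$ through this lane to the hub of $w$. All other jobs of size $1$ stay on their own hubs. Each $F\in\mathcal F$ has at least $k-1$ unused lanes. Send $q$ of its jobs through each of $k-1$ such lanes, one to each outlet. No load exceeds $1$.

Now suppose that all loads are below $2-1/q$. No outlet receives a job of size $1$, and no hub receives two. The job of $s$ therefore passes through a lane $(s,v)$ to the hub of $v$. Unless $v=t$, the job of $v$ must also take a lane. Continuing in this way, we obtain an $s$-$t$ path.

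Each lane of this path carries at most $q-2$ jobs of size $1/q$. Since $k(q-2)<(k-1)q$, the path contains no $F\in\mathcal F$ entirely. ◀

To obtain the gap in Theorem 5, let $H$ consist of $k=q$ internally disjoint $s$-$t$ paths with $k$ arcs each, and let $\mathcal F$ consist of these paths. No path is acceptable, so $\mathrm{OPT}\ge2-1/q$.

Fractionally, the jobs of size $1$ follow each of the $k$ paths with weight $1/k$, as in the lemma. The jobs of each $F$ are spread evenly over its lanes and then over their outlets. This satisfies the configuration LP for $T=1$:

- A hub carries a convex combination of single jobs.
- A lane of $F$ carries a job of size $1$ with weight $1/k$, and a uniformly random set of $q$ jobs of $F$ with weight $1-1/k$. Each job of $F$ then has value $1/k$, as required.
- An outlet carries its own jobs and a total fraction $(k-1)/k$ of further jobs of size $1/q$.

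The hardness in Theorem 5 is proved in Appendix A, and Theorem 6 in Appendix B.

## 4 Proof of integrality gap

We return to Max-min. Theorem 3 follows from a statement that assumes feasibility only on antichains.

▶ **Theorem 10.** *Let $0<\epsilon<1$. Suppose that the compact LP of $I_A$ is feasible for $T$ for every antichain $A$. Then a routing of $I$ with minimum load at least $(1-\epsilon)T/4$ can be computed with $n^{O(1/\epsilon^3)}$ arithmetic operations.*

**Proof of Theorem 3.** If the compact LP of $I$ is feasible for $T$, Lemma 8 and Theorem 10 give $\mathrm{OPT}\ge(1-\epsilon)T/4$ for every $\epsilon$. Hence $\mathrm{OPT}\ge T/4$. Lemma 7 extends the bound to $\mathrm{LP}_4$.

A positive optimum lies between $\min_jp_j$ and $p(\mathcal J)$. Run the algorithm for all targets $T=(1+\epsilon)^k\min_jp_j$ in this range, abandon the runs that fail, and return the best routing found. By Lemmas 7 and 8, every target $T\le\mathrm{OPT}$ succeeds. The ratio is at most $4(1+\epsilon)/(1-\epsilon)$, and rescaling $\epsilon$ finishes the proof. ◀

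### 4.1 Criterion for infeasibility

We encode chains by a matching, as in Fulkerson's proof of Dilworth's theorem [10]. For each machine $u$ that is not a sink, introduce a *token* $g_u$ of size $T$. Holding this token means taking over the jobs of $u$.

Let $I^*$ be the instance of depth one on $\mathcal M$ in which job $j$ is allowed on $i$ if $j\in R(i)$, and $g_u$ is allowed on $i$ if $u\prec i$.

▶ **Lemma 11.** *Suppose that the machines receive disjoint allowed sets in $I^*$, each being either one token or a set of original jobs of total size at least $\lambda$. Then a routing of $I$ with minimum load at least $\lambda$ can be found in polynomial time.*

**Proof.** Link $u$ to $i$ if $i$ holds $g_u$. Every machine has at most one incoming and one outgoing link, and links respect $\prec$. They therefore partition $\mathcal M$ into chains.

The first machine of a chain holds original jobs of total size at least $\lambda$, all of which can reach it. Route these jobs through the whole chain and on to a sink. Route the unused jobs arbitrarily. ◀

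The converse fails. Let $u$ have two successors, let two jobs of size $1/2$ start on $u$, and let one such job start on each successor. The network has optimum $1$, whereas $I^*$ has optimum $1/2$ for $T=1$. We therefore cannot simply apply an approximation algorithm to $I^*$ and keep its ratio. We use the following inequality instead.

From now on, scale the sizes so that $T=4$. Small jobs then have size at most $1$. For $U\subseteq\mathcal M$, let $N(U)$ be the set of big jobs and tokens allowed on some machine of $U$ in $I^*$.

▶ **Lemma 12.** *Assume the hypothesis of Theorem 10. Let $U\subseteq\mathcal M$ and $Y\subseteq\mathcal J_S$ satisfy $p((R(i)\cap\mathcal J_S)\setminus Y)\le1$ for all $i\in U$. Then*
$$p(Y)\ge3\,(|U|-|N(U)|).$$

**Proof.** We may assume $U\neq\emptyset$. Let $A$ be the antichain of the $\prec$-maximal machines of $U$. Every $u\in U\setminus A$ precedes a machine of $U$, so $g_u\in N(U)$. Moreover, $N(U)$ contains $R(A)\cap\mathcal J_B$.

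Take a solution of the compact LP of $I_A$. Summing (1) over $A$ gives
$$\sum_{i\in A}w_i\ \ge\ |A|-|R(A)\cap\mathcal J_B|\ \ge\ |U|-|N(U)|.$$
By (2), the jobs outside $Y$ contribute at most $w_i$ to the left side of (3). Hence $\sum_{j\in Y}p_jy_{i,j}\ge3w_i$ for each $i\in A$. Sum these inequalities and use $\sum_{i\in A}y_{i,j}\le1$. ◀

### 4.2 Local search algorithm

We need a local search whose analysis uses nothing but Lemma 12. The one below combines the matroid view of [7], the layers and signatures of [1], and the limited blocking of [6]. Since the theorems in those papers assume a feasible LP for the instance at hand, we give a complete analysis.

For $W\subseteq\mathcal M$, let $\nu(W)$ be the size of a maximum matching of $W$ to allowed big jobs and tokens. This is the rank function of a transversal matroid. We work in its dual. Thus $S\subseteq\mathcal M$ is *independent* if $\nu(\mathcal M\setminus S)=\nu(\mathcal M)$, and spans and circuits refer to this dual matroid. Its rank is $\rho=|\mathcal M|-\nu(\mathcal M)$.

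▶ **Definition 13** (Bundles and candidates). A *bundle* for machine $i$ is an inclusion-minimal subset of $R(i)\cap\mathcal J_S$ of total size at least $1-\epsilon$. A *candidate* for $i$ is an inclusion-minimal subset of $R(i)\cap\mathcal J_S$ of total size at least $1$.

Bundles have size less than $2-\epsilon$, and candidates have size less than $2$.

The algorithm maintains an independent set $S$ and pairwise disjoint bundles for its machines, which we call the current bundles. Once $|S|=\rho$, all machines outside $S$ can be matched to big jobs and tokens. Lemma 11 then gives the routing claimed in Theorem 10.

The algorithm also maintains layers $(\mathcal A_1,B_1),\dots,(\mathcal A_\ell,B_\ell)$. Here $\mathcal A_k$ is a set of candidates, each stored with its machine, and the $B_k$ are disjoint subsets of $S$. With $\sigma=\epsilon^3/27$, define for $0\le k\le\ell$
$$S_k=S\setminus(B_1\cup\dots\cup B_k),\qquad c_k=\rho-|S_k|,\qquad s_k=\lfloor\log_{1+\sigma}c_k\rfloor.$$
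As long as $|S|<\rho$, we have $1\le c_k\le n$. A candidate is *free* if its jobs outside the current bundles have total size at least $1-\epsilon$.

**Algorithm 1** Local search

1. Set $S\leftarrow\emptyset$ and $\ell\leftarrow0$.
2. While $|S|<\rho$:
   - a. Record $s_0,\dots,s_\ell$ and build layer $\ell+1$.
   - b. While some layer contains a free candidate, resolve that candidate.
   - c. If $|S|=\rho$, stop.
   - d. If some recorded value $s_k$ has decreased, take the least such $k$, delete all layers after $k$, and set $\ell\leftarrow k$. Otherwise set $\ell\leftarrow\ell+1$.

#### 4.2.1 Building a layer

Start with $D=\emptyset$ and $\mathcal A_{\ell+1}=\emptyset$. A small job is *unavailable* if it belongs to

- a candidate of any layer, including the new one,
- the current bundle of a machine in $B_1\cup\dots\cup B_\ell$, or
- a *saturated* bundle, that is, a current bundle that shares jobs of total size more than $\epsilon^2$ with the candidates already in $\mathcal A_{\ell+1}$.

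Repeat the following $\lceil3\sigma c_\ell\rceil$ times. Choose a machine $i\notin S_\ell\cup D$ such that $S_\ell\cup D\cup\{i\}$ is independent and $i$ has a candidate consisting of available jobs. Add $i$ to $D$ and this candidate to $\mathcal A_{\ell+1}$. If there is no such machine, the algorithm fails.

Finally, let $B_{\ell+1}$ be the set of machines whose current bundles meet a new candidate. By the second rule, $B_{\ell+1}\subseteq S_\ell$.

#### 4.2.2 Resolving a candidate

Let $C\in\mathcal A_k$ be a free candidate for machine $i$. Remove it from $\mathcal A_k$. If $i\in\mathrm{span}(S_{k-1})$, nothing else happens. Otherwise, choose a bundle inside $C$ that avoids all current bundles, and apply one of three rules.

- **(augment)** If $i\notin S$ and $S\cup\{i\}$ is independent, add $i$ to $S$.
- **(renew)** If $i\in S$, then $i\in B_h$ for some $h<k$. Remove $i$ from $B_h$ and release its old bundle.
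- **(exchange)** Otherwise $S\cup\{i\}$ contains a unique circuit. It meets $B_1\cup\dots\cup B_{k-1}$, because $i\notin\mathrm{span}(S_{k-1})$. Take the least $h$ such that $B_h$ contains a machine $u$ of the circuit. Remove $u$ from $S$ and from $B_h$, release its bundle, and add $i$ to $S$.

In all three cases, $i$ receives the chosen bundle and belongs to none of the sets $B_1,B_2,\dots$ afterwards.

### 4.3 Analysis (Max-min)

The rules keep $S$ independent and the current bundles disjoint. The candidates of all layers are pairwise disjoint as well. A new bundle lies inside a candidate that has just been removed, so it meets no remaining candidate.

Consequently, every current bundle that meets a candidate of $\mathcal A_k$ belongs to a machine of $B_k$. The bundle of a machine does not change while that machine is in $B_k$.

We use two facts, whose proofs are deferred to the end of the section.

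▶ **Fact 14.** *At the start of each iteration, $|\mathcal A_k|\le(1+\epsilon)|B_k|$ for every layer $k$.*

▶ **Fact 15.** *The value $c_0$ never increases, and $c_k$ does not increase while layer $k$ exists. If $t$ candidates of layer $k$ have been resolved, then $c_{k-1}$ has decreased by at least $t$ since this layer was built.*

▶ **Theorem 16.** *The algorithm terminates after $n^{O(1/\epsilon^3)}$ iterations.*

**Proof.** Consider the vector $(s_0,\dots,s_\ell,\infty)$ at the start of an iteration. By Fact 15, no recorded entry increases. Step (d) either ends the list of layers at the first entry that decreased, or replaces $\infty$ by a finite entry. Thus the vector decreases lexicographically.

It remains to count the possible vectors. Fix a layer $k$ and let $\hat c$ be the value of $c_{k-1}$ when it was built. The value $s_{k-1}$ has not changed since then, or the layer would have been deleted. Hence
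$$c_{k-1}\le\hat c<(1+\sigma)c_{k-1}.$$
By Fact 15, fewer than $\sigma c_{k-1}$ of its candidates have been resolved. It started with at least $3\sigma\hat c$ candidates, so at least $2\sigma c_{k-1}$ remain. Fact 14 gives $|B_k|\ge\sigma c_{k-1}$, and therefore
$$c_k=c_{k-1}+|B_k|\ge(1+\sigma)c_{k-1}.$$

It follows that $s_0<s_1<\dots<s_\ell$. The vector is thus determined by a subset of $\{0,\dots,\lfloor\log_{1+\sigma}n\rfloor\}$, and there are $n^{O(1/\sigma)}$ such subsets. ◀

By Fact 14 there are $O(n)$ candidates at any time. Independence is tested by bipartite matching, so each iteration takes polynomial time. The next theorem completes the proof of Theorem 10.

▶ **Theorem 17.** *Under the hypothesis of Theorem 10, the algorithm never fails.*

**Proof.** Suppose that it fails while building layer $\ell+1$. Put $c=c_\ell$ and $d=|D|$, so that $d<3\sigma c=\epsilon^3c/9$. Let $Y$ be the set of unavailable jobs. We bound $p(Y)$ from both sides.

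For the lower bound, let $Z=S_\ell\cup D$ and $W=\mathcal M\setminus Z$. Since $Z$ is independent,
$$|W|-\nu(W)=\rho-|Z|=c-d.$$
Let $W'$ consist of the machines $i\in W$ with $\nu(W\setminus\{i\})=\nu(W)$. These are exactly the machines that can be added to $Z$ while keeping it independent. The other machines of $W$ are coloops of the transversal matroid restricted to $W$, so $|W'|-\nu(W')=c-d$.

By the defect form of Hall's theorem, some $U\subseteq W'$ has $|U|-|N(U)|=c-d$. No machine of $U$ has a candidate of available jobs. Lemma 12 therefore yields
$$p(Y)\ge3(c-d).$$

For the upper bound, consider an old layer $k$. None of its candidates is free, so each has size less than $1-\epsilon$ outside the bundles of $B_k$. By Fact 14, the bundles and candidates of this layer cover jobs of total size at most
$$(2-\epsilon)|B_k|+(1-\epsilon)(1+\epsilon)|B_k|\le(3-\epsilon)|B_k|.$$
All old layers together contribute at most $(3-\epsilon)c$.

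The new candidates contribute at most $2d$. They saturate at most $2d/\epsilon^2$ bundles, which contribute at most $4d/\epsilon^2$. Altogether,
$$3(c-d)\le(3-\epsilon)c+2d+4d/\epsilon^2.$$
This implies $\epsilon c\le9d/\epsilon^2$, contradicting $d<\epsilon^3c/9$. ◀

**Proof of Fact 14.** For each machine that is still in $B_k$, mark the last candidate that met its bundle during the construction of layer $k$. The bundle was not saturated when that candidate was chosen. Its total overlap with all other candidates of the layer is therefore at most $\epsilon^2$.

At most $|B_k|$ remaining candidates are marked. A remaining candidate is not free, so its overlap with the bundles of $B_k$ exceeds $\epsilon$. The unmarked ones have total overlap at most $\epsilon^2|B_k|$, so there are at most $\epsilon|B_k|$ of them. ◀

**Proof of Fact 15.** We show that resolving a candidate shrinks none of the sets $\mathrm{span}(S_m)$.

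- Rule (augment) adds $i$ to every $S_m$.
- Rule (renew) adds $i$ to $S_m$ for $m\ge h$ and leaves the other sets unchanged.
- Rule (exchange) adds $i$ to $S_m$ for $m\ge h$. For $m<h$ it replaces $u$ by $i$. By the choice of $h$, the circuit then lies in $S_m\cup\{i\}$, so the span is unchanged.

Building or deleting later layers does not affect $S_m$. Since $S_m$ is independent, $c_m$ never increases.

After a candidate of layer $k$ is resolved, its machine lies in $\mathrm{span}(S_{k-1})$, and it stays there. When the layer was built, $S_{k-1}$ and $D$ were disjoint and their union was independent. Thus the rank of $S_{k-1}$ has grown by at least $t$. ◀

## A NP-hardness (Makespan)

We start from paths with forbidden pairs [11] and amplify the gap by recursive substitution, as done for min-max paths in [15].

Let $(H_1,\mathcal F_1)$ be an acyclic $s$-$t$ multigraph with a family of pairs of arcs. To obtain $H_{d+1}$, replace every arc $a$ of $H_1$ by a copy of $H_d$. The family $\mathcal F_{d+1}$ consists of all unions $F_a\cup F_b$, where $\{a,b\}\in\mathcal F_1$ and $F_a,F_b$ are members of $\mathcal F_d$ in the copies for $a$ and $b$. The members of $\mathcal F_d$ have $2^d$ arcs. For fixed $d$, the construction has polynomial size.

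▶ **Lemma 18.** *If $P$ is good in $H_1$, then the path that follows $P$ at every level of the recursion is good in $H_d$. If $H_1$ has no acceptable path, then neither has $H_d$.*

**Proof.** We use induction on $d$. In the first case, the path visits at most one of the two copies belonging to a pair $\{a,b\}\in\mathcal F_1$. In that copy it meets each set at most once.

In the second case, every path visits both copies of some pair $\{a,b\}\in\mathcal F_1$. It contains an entire set in each of them, and hence it contains their union. ◀

**Proof of the hardness in Theorem 5.** Given a 3-SAT formula, let $H_1$ consist of one group of parallel arcs per clause, connected in series, with one arc per literal. Let $\mathcal F_1$ consist of all pairs of complementary literals.

A satisfying assignment yields a good path. If the formula is unsatisfiable, no path is acceptable. Fix $d$ with $2^d\ge q$. By Lemmas 18 and 9, the instance $I(H_d,\mathcal F_d)$ has optimum $1$ in the first case and at least $2-1/q$ in the second. ◀

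## B Lower bound on the LP size (Makespan)

An LP relaxation of Max-Cut on $N$ vertices consists of a polytope, a point of it for each cut, and a linear objective for each graph $X$. At the point of a cut, the objective must equal the number of cut edges. Let $\mathrm{LP}(X)$ be its maximum over the polytope.

Kothari, Meka, and Raghavendra [16, Corollary 1.3] prove the following. For every $\eta>0$ there is $\gamma'>0$ such that every family of such relaxations with fewer than $2^{N^{\gamma'}}$ inequalities has a graph $X$ with $\mathrm{LP}(X)\ge(2-\eta)\,\mathrm{maxcut}(X)>0$.

**Proof of Theorem 6.** Let $H_1$ consist of the following groups of parallel arcs, connected in series.

- Each of the $N$ vertices has a group of two arcs, one for each side of the cut.
- Each pair $\{u,v\}$ of vertices has a group of three arcs. Two represent the two ways of placing $u$ and $v$ on different sides. The third is a *skip* arc.

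Two arcs form a member of $\mathcal F_1$ if one belongs to a vertex group, the other belongs to a pair group, and they place the same vertex on different sides. Each cut defines a good path that skips exactly the uncut pairs.

Fix $d$ with $2^d\ge q$ and take the instance $I(H_d,\mathcal F_d)$, which has $n=N^{O(1)}$. By Lemmas 18 and 9, each cut $\kappa$ gives a routing $x^\kappa$ of makespan $1$.

Let $X$ be a graph with $m\ge1$ edges. Give the group of a vertex $v$ the weight $\omega=\deg(v)/(4m)$, the group of an edge the weight $\omega=1/(2m)$, and all other groups weight zero. The weights sum to $1$.

A path $P$ in $H_h$ projects to a path in $H_1$. Let $\mathrm{skip}(P)$ be the fraction of the edges of $X$ that this projection skips, and let $P_g$ be the subpath of $P$ in group $g$. Define
$$\phi_1(P)=\mathrm{skip}(P),\qquad\phi_{h+1}(P)=\mathrm{skip}(P)+\sum_g\omega(g)\,\phi_h(P_g).$$
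Then $\phi_d$ is a non-negative linear function of the arcs used. Charge the coefficient of each arc to the job of size $1$ that may start on its lane, using the first piece if the arc was subdivided. This gives an assignment cost $c_X$, and $c_X^\top x^\kappa/d$ is the fraction of edges not cut by $\kappa$.

▶ **Fact 19.** *If $\mathrm{maxcut}(X)\le2m/3$, then every acceptable path $P$ in $H_h$ has $\phi_h(P)\ge12^{-h}$.*

To see this, note that the vertex groups of the projection define a cut, which leaves at least $m/3$ edges uncut. Each of these edges is either skipped, or its arc forms a member of $\mathcal F_1$ with the arc of an endpoint. For $h=1$ the second case is impossible, so $\phi_1(P)\ge1/3$.

For $h>1$, let $\mathcal G$ be the set of groups $g$ for which $P_g$ is acceptable. In the second case, the group of the edge or of an endpoint lies in $\mathcal G$, since otherwise $P$ would contain a member of $\mathcal F_h$. Thus $\mathrm{skip}(P)+4\omega(\mathcal G)\ge1/3$. By induction,
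$$\phi_h(P)\ge\mathrm{skip}(P)+12^{-(h-1)}\omega(\mathcal G)\ge12^{-h},$$
which proves the fact.

Now let $Q$ satisfy the assumptions of the theorem. These imply $c_X^\top x\ge0$ on $Q$. An extended formulation of $Q$ with the objectives $m(1-c_X^\top x/d)$ is an LP relaxation of Max-Cut, after adding a constant coordinate. It satisfies $\mathrm{LP}(X)\le m$.

Set $\eta=12^{-d}/(Kd)$. Suppose that for all large $N$ some such $Q$ has an extended formulation with fewer than $2^{N^{\gamma'}}$ inequalities. Then some graph $X$ has $\mathrm{LP}(X)\ge(2-\eta)\,\mathrm{maxcut}(X)>0$.

Since $\mathrm{LP}(X)\le m$, we get $\mathrm{maxcut}(X)\le2m/3$. Since $\mathrm{maxcut}(X)\ge m/2$, we also get $\min_{x\in Q}c_X^\top x\le d\eta/2$. By assumption, some routing of makespan less than $2-1/q$ then costs at most $12^{-d}/2$. This contradicts Lemma 9 and Fact 19. As $n=N^{O(1)}$, the theorem follows. ◀

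## C The configuration LP (Max-min)

Let $\alpha=15/53$. Consider an instance of depth one and a target $T$. Call an item *fat* if its size is at least $\alpha T$, and *thin* otherwise. For a set $U$ of machines, let $\mathrm{Fat}(U)$ be the set of fat items allowed on some machine of $U$.

Let $L(U)$ be the graph whose vertices are the pairs $(i,C)$, where $i\in U$ and $C$ is a minimal set of thin items allowed on $i$ with total size at least $\alpha T$. Two pairs are adjacent if their machines differ and their sets intersect. Let $\eta(L(U))$ be the topological connectedness of the independence complex of this graph, plus two.

The proof of Haxell and Szabó establishes the following two statements; see Section 2.3 and the proof of Theorem 2.1 in [13].

- **(HS1)** If the configuration LP is feasible for $T$, then $\eta(L(U))\ge|U|-|\mathrm{Fat}(U)|$ for all $U$.
- **(HS2)** If this inequality holds for all $U$, then the machines can be given disjoint allowed sets, each minimal with total size at least $\alpha T$.

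**Proof of Theorem 4.** A routing induces an allocation in each $I_A$, because a path meets $A$ at most once. This proves the upper bound on $\mathrm{OPT}(I)$.

Now suppose that the configuration LP of every $I_A$ is feasible for $T$. This holds for $T=\min_A\mathrm{OPT}(I_A)$, if this value is positive. By Lemma 8, it also holds for every $T$ for which the configuration LP of $I$ is feasible. It remains to show $\mathrm{OPT}(I)\ge\alpha T$.

We verify the assumption of (HS2) for $I^*$, in which all tokens are fat. Fix $U\ne\emptyset$. Let $A$ be its set of maximal machines, and let $f$ be the number of fat jobs in $R(A)$. As in Lemma 12, in $I^*$ we have
$$|U|-|\mathrm{Fat}(U)|\le|A|-f.$$

Define an auxiliary instance on the machines $U$. Thin jobs are allowed as in $I^*$. The $f$ fat jobs are allowed only on $A$, as in $I_A$. Each machine of $U\setminus A$ gets a private item of size $T$.

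The configuration LP of this instance is feasible for $T$: combine a solution for $I_A$ with the private items. Its graph $L(U)$ is the same as in $I^*$. Hence (HS1) gives
$$\eta(L(U))\ge|U|-(f+|U\setminus A|)=|A|-f.$$
So (HS2) applies to $I^*$, and Lemma 11 turns the resulting allocation into a routing with minimum load at least $\alpha T$. ◀
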